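\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}

\title{\bf Calibrating Case-Control Studies to a Marginal Distribution Measured with Unknown Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal and mediation effects can be recovered from a case-control study once the outcome prevalence is known, and the prevalence can be recovered from external covariate moments. The second step fails if the external source measures the covariate differently, because then none of its moments need be right. We let both sources record a single covariate with independent additive errors whose distributions, including their means, are unknown. All variables have tails lighter than exponential. Suppose that the case and control moment generating functions have no common complex zero and that no mixture of the case and control distributions is normal. We show that the prevalence is then identified and has a root-$n$, asymptotically normal estimator. This holds for every study error, and for external errors that are infinitely divisible, of small range, or generic in a stated sense. No validation data, replicates or error model are used. If the covariate is normal, the external error continuous and the sample sizes comparable, the root-$n$ rate is unattainable. For bounded covariates and infinitely divisible external errors, we characterize identification when the external population is also subject to unknown log-linear selection, and we give conditions under which the asymptotic cost of the unknown error can be made arbitrarily small.
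\end{abstract}

\section{Introduction}\label{sec:intro}

A case-control study shows how cases differ from controls, but not how common the cases are. Odds ratios do not depend on that missing number (Prentice and Pyke, 1979), whereas marginal risks and natural direct and indirect effects do. If the prevalence is supplied, these quantities can be estimated (van der Laan, 2008; Doretti et al., 2024). Otherwise one reports bounds (Gabriel et al., 2022; Jun and Lee, 2020) or treats the outcome as rare (VanderWeele and Vansteelandt, 2010). Recent proposals still take the prevalence as an input or rely on rarity (Sui et al., 2026; Liu et al., 2026).

Islam and Latif (2026) replaced the prevalence by information that is easier to find. The population mean of a covariate lies between its case and control means, and its position between them is the prevalence. They built a calibration estimator on this relation and carried it through to mediation analysis. Its weak point, as they stress, is that the external means must be right. In their simulations, moving one mean by a tenth of a standard deviation produced a bias of $0.051$ in a prevalence of $0.10$ and reduced coverage to $28\%$. Such discrepancies are plausible whenever two sources use different instruments. An unknown additive error can change every cumulant of the covariate, so the problem is not solved by using more moments, or by assuming that most of them are valid.

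Measurement error is usually handled with validation data, replicates or a model for the error. There are exceptions. Reiers\o l (1950) showed that non-normality identifies the slope in linear errors-in-variables regression. Delaigle and Hall (2016) deconvolve an unknown error that is assumed symmetric, and Butucea and Vandekerkhove (2014) obtain root-$n$ rates for location mixtures of an unknown symmetric distribution. Gassiat et al.\ (2022) use entire functions to deconvolve unknown noise from a multivariate signal with dependent components. Zhang et al.\ (2013) estimate class proportions under location and scale changes. In signal processing, convolution factors are separated through the zeros of their transforms (Lane and Bates, 1987; Xu et al., 1995), an idea that we borrow. Removing an unknown distribution by suitably chosen moment conditions is the principle of functional differencing (Bonhomme, 2012). To our knowledge, none of this work estimates the mixing weight of two unrestricted distributions from one univariate marginal when both sources carry errors of unknown shape.

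Our starting point is that an independent error multiplies the moment generating function by another entire function. This can change every moment, but it cannot remove a complex zero. If the population transform of a covariate $X$ vanishes at $z_0$, then $e^{z_0x}$ is a calibration function with mean zero, whichever instrument is used. Three questions remain: whether such zeros exist, whether they can be told apart from zeros created by the errors, and how much information they carry.

We answer these questions for light-tailed covariates and errors. For any such errors, at most countably many prevalences are compatible with the data (Theorem~\ref{thm:count}). If the case and control transforms have no common zero and no mixture of the two distributions is normal, the prevalence is identified for broad classes of external errors (Theorem~\ref{thm:normal}) and is estimable at the root-$n$ rate (Theorem~\ref{thm:asym}). Normality is a real obstruction to that rate. For bounded covariates, the external population may also be selected log-linearly, apart from explicit exceptional risk functions (Theorem~\ref{thm:tilt}). Finally, the zeros can carry as much information as all error-free moments together. This happens, for example, when the covariate has a density bounded away from zero on its range, the study measures it exactly, the external sample is much larger than the study, and the external error is infinitely divisible (Theorem~\ref{thm:eff}).

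Section~\ref{sec:ident} gives the setting and the identification results, and Section~\ref{sec:est} the estimators. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials at the end of the article.

\section{Setting, Estimands and Identification}\label{sec:ident}

\subsection{Case-control sampling and the external source}

Let $Y\in\{0,1\}$ be the outcome, $\pi=P(Y=1)\in(0,1)$ its prevalence in the source population, and $X$ a real covariate with risk function $\rho(x)=P(Y=1\mid X=x)$. Write $P_y$ for the distribution of $X$ given $Y=y$, and $P_t=(1-t)P_0+tP_1$ for $t\in(0,1)$. The population distribution of $X$ is $P_\pi$. The study consists of independent random samples of $n_1$ cases and $n_0$ controls, with $n=n_1+n_0$ and $\lambda=n_1/n\in(0,1)$ fixed.

\medskip\noindent\textit{Assumption E1 (additive errors).} The study records $W=X+U$, where $U$ is independent of $(X,Y)$. Independently of the study, the external source records $N$ independent copies of $W^\ast=X^\ast+V$, where $V$ is independent of $X^\ast$, and $X^\ast$ has density proportional to $e^{\gamma_0x}$ with respect to $P_\pi$.

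\medskip\noindent\textit{Assumption E2 (light tails).} For some $\epsilon>0$, $\E\exp(|Z|^{1+\epsilon})<\infty$ for $Z=X,U,V$.

\medskip\noindent\textit{Assumption E3 (relevance).} The risk $\rho(X)$ is not almost surely constant, and $0<\rho(X)<1$ almost surely.

\medskip
The distributions $P_0$ and $P_1$ and those of $U$ and $V$ are unknown. The errors need not be centred or symmetric. We assume $n/N\to\tau\in[0,\infty)$, and an exactly known external distribution is included as $N=\infty$.

We distinguish two models. In \emph{Model 1}, the external source samples the source population, so $\gamma_0=0$ is known. In \emph{Model 2}, its population is selected on the covariate and $\gamma_0$ is unknown. The working parameter is $\xi=t\in\Xi=\Pi$ in Model 1, where we set $\gamma=0$, and $\xi=(t,\gamma)\in\Xi=\Pi\times\Gamma$ in Model 2. Here $\Pi\subset(0,1)$ and $\Gamma$ are compact intervals, and the true value $\xi_0$ belongs to $\Xi$.

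A value $t\in(0,1)$ is \emph{compatible} with the data if some population with prevalence $t$, satisfying E1 to E3 in the given model, generates the same distributions of $W$ among cases, of $W$ among controls, and of $W^\ast$. This population may have its own covariate and error distributions. The prevalence is identified if it is the only compatible value. Further conditions in the theorems below describe the true population and are not imposed on its competitors.

\subsection{Causal estimands}\label{sec:estimands}

The study also records an exposure $A$, a mediator $M$ and confounders $\mathbf C$, which may include $X$ when $U=0$. Following Islam and Latif (2026), let $\nu(a,a^\ast)=\E[Y\{a,M(a^\ast)\}]$ for $a,a^\ast\in\{0,1\}$. The total effect, the pure direct and indirect effects, and the mediated interaction are
\[
\frac{\nu(1,1)}{\nu(0,0)},\qquad \frac{\nu(1,0)}{\nu(0,0)},\qquad \frac{\nu(0,1)}{\nu(0,0)},\qquad \frac{\nu(1,1)\nu(0,0)}{\nu(1,0)\nu(0,1)} .
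\]
Let $\eta$ be the vector of their logarithms. We assume consistency, positivity and no unmeasured confounding given $\mathbf C$, including cross-world independence. Then $\eta$ is a function of $\pi$ and of the case and control distributions of $(\mathbf C,A,M)$ (Islam and Latif, 2026, Theorem 2). Identification of $\pi$ therefore identifies all four effects.

\subsection{Identification of the prevalence}

For complex $z$, define the observable transforms and their latent counterparts by
\begin{align*}
L_y(z)&=\E(e^{zW}\mid Y=y), & D&=L_1-L_0, & L_t&=L_0+tD, & L_\ast(z)&=\E e^{zW^\ast},\\
\ell_y(z)&=\E(e^{zX}\mid Y=y), & d&=\ell_1-\ell_0, & \ell_t&=\ell_0+td ,
\end{align*}
and let $u(z)=\E e^{zU}$ and $v(z)=\E e^{zV}$. All are entire by E2. Our analysis uses the observable meromorphic function
\begin{equation}
\Phi_\xi(z)=\frac{L_\ast(z-\gamma)\,D(z)}{L_t(z)} .\label{eq:Phi}
\end{equation}

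\begin{lemma}\label{lem:key}
Under E1 and E2,
\begin{equation}
\Phi_\xi(z)=v(z-\gamma)\,\frac{\ell_\pi(z-\gamma+\gamma_0)\,d(z)}{\ell_\pi(\gamma_0)\,\ell_t(z)} .\label{eq:latent}
\end{equation}
In particular, $\Phi_{\xi_0}$ is the entire function $K(z)=v(z-\gamma_0)d(z)/\ell_\pi(\gamma_0)$. If $t$ is compatible, then $\Phi_t$ is entire in Model 1, and $\Phi_{(t,\gamma)}$ is entire for some real $\gamma$ in Model 2.
\end{lemma}

The study error has cancelled from (\ref{eq:latent}). The external error remains, but it cannot create a pole. A pole of $\Phi_\xi$ therefore rules out $\xi$, whatever the errors are. Two properties make this criterion useful:
\begin{enumerate}
\item[R1.] For every $\xi\in\Xi$ other than $\xi_0$, the function $\Phi_\xi$ has a pole.
\item[R2.] The derivative of $\Phi_\xi$ with respect to $\xi$ at $\xi_0$, in any nonzero direction, has a pole.
\end{enumerate}
Property R1 gives identification within $\Xi$, and R2 will give the root-$n$ rate. The next results derive both from conditions on the population. Call $t\in(0,1)$ \emph{masked} if $vd^2/\ell_t$ is entire.

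\begin{theorem}\label{thm:count}
In Model 1, under E1 to E3, the following statements hold.
\begin{enumerate}
\item[(i)] Every compatible value other than $\pi$ is masked. The set of masked values is at most countable and depends only on $P_0$, $P_1$ and the distribution of $V$.
\item[(ii)] R1 and R2 both hold if and only if $\Pi$ contains no masked value. If $\pi$ is not masked, they hold for every sufficiently short interval $\Pi$ containing $\pi$.
\end{enumerate}
\end{theorem}

Thus, for any covariate and errors satisfying E1 to E3, all but countably many prevalences are locally identified. For a global statement we add one condition.

\medskip\noindent\textit{Assumption E4 (no common zero).} The functions $\ell_0$ and $\ell_1$ have no common complex zero.

\medskip
This condition is mild. Under a logistic risk with slope $\beta$, $\ell_1(z)=\ell_0(z+\beta)/\ell_0(\beta)$, so E4 fails only if two zeros of $\ell_0$ differ by $\beta$. For any given control distribution, this excludes at most countably many slopes.

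\begin{theorem}\label{thm:normal}
In Model 1, under E1 to E4, at most one of the mixtures $P_t$, $0<t<1$, is normal.
\begin{enumerate}
\item[(i)] Suppose that no $P_t$ with $t\in\Pi$ is normal. Then R1 and R2 hold for every $U$, and $\pi$ is the only compatible value in $\Pi$, in each of the following cases.
\begin{enumerate}
\item[(a)] $V$ is the sum of an infinitely divisible variable and an independent variable confined to an interval of length $\delta$, where $\delta>0$ depends only on $P_0$, $P_1$ and $\Pi$.
\item[(b)] $v(z)=v_0(sz+\theta)/v_0(\theta)$, where $v_0$ is the transform of any distribution satisfying E2, and $(s,\theta)\in(0,\infty)\times\mathbb R$ lies outside a Lebesgue null set determined by $v_0$, $P_0$ and $P_1$.
\end{enumerate}
\item[(ii)] Suppose that $P_\pi$ is normal. If $V$ is infinitely divisible, R1 still holds. However, if $V$ has a density and $\tau>0$, then for every $a>0$
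\[
\liminf_{n\to\infty}\ \inf_{\hat\pi}\ \sup\ P\bigl(\sqrt n\,|\hat\pi-t|\ge a\bigr)\ge\tfrac12 .
\]
The infimum is over all estimators. The supremum is over prevalences $t$ with $|t-\pi|\le2a/\sqrt n$ and external error densities within a factor two of that of $V$, with $P_0$, $P_1$ and the distribution of $U$ held fixed.
\end{enumerate}
\end{theorem}

Case (a) includes an arbitrary shift, normal noise of any variance, and small noise of any shape. Case (b) says that any light-tailed error, however large, is harmless after almost every rescaling and exponential tilt. The non-normality condition holds automatically for bounded or discrete covariates. Normality plays the role here that it plays in the theorem of Reiers\o l (1950). The continuous covariates in the simulations of Islam and Latif are normal, so they belong to the exceptional case.

\subsection{A selected external population}

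Log-linear selection translates all zeros horizontally by the same unknown amount. A change in prevalence generally moves them in a different way, so the two can be separated.

\begin{theorem}\label{thm:tilt}
In Model 2, assume E1 to E4 and let $X$ be bounded. Call the risk function exceptional if $\rho(X)=c_0+c_1e^{\theta X}$ almost surely for some real $c_0,c_1,\theta$ with $c_0\notin[0,1]$.
\begin{enumerate}
\item[(i)] If $V$ is infinitely divisible, then $\pi$ is identified if and only if the risk function is not exceptional.
\item[(ii)] If the risk function is neither exceptional nor almost surely linear in $X$, then R1 and R2 hold for every $U$ and every $V$ as in Theorem~\ref{thm:normal}(i)(a), with $\delta>0$ depending on $P_0$, $P_1$, $\xi_0$ and $\Xi$.
\end{enumerate}
\end{theorem}

A nonconstant logistic risk is neither exceptional nor linear when $X$ has at least four support points. Indeed, after clearing the denominator, either representation would give a nonzero real exponential polynomial with at most four terms and at least four real zeros.

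\subsection{Can the conditions on the errors be dropped?}

Some restriction on the size or shape of $V$ is unavoidable, and so is some condition on its tails.

\begin{proposition}\label{prop:limits}
Consider Model 1 with $U=0$.
\begin{enumerate}
\item[(i)] For any covariate satisfying E2 and E3 and any $t_1,\ldots,t_k\in(0,1)$, there is an error $V$ satisfying E2 under which $t_1,\ldots,t_k$ are all compatible.
\item[(ii)] Fix $\sigma<\infty$ and replace E2 for $V$ by $\E e^{\sigma|V|}<\infty$. There are a two-valued covariate satisfying E3 and E4 and a Laplace error under which every $t\in(0,1)$ is compatible.
\end{enumerate}
\end{proposition}

\section{Estimation and Inference}\label{sec:est}

\subsection{Stage 1: estimation of the prevalence}

Hats on transforms denote their empirical versions, for example $\hat L_1(z)=n_1^{-1}\sum_{i:Y_i=1}e^{zW_i}$. We use a preliminary estimator followed by one Newton step. Neither step has to decide which zeros come from the covariate and which from the errors.

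\paragraph{Preliminary estimator.} By Lemma~\ref{lem:key}, $L_t$ divides $L_\ast(\cdot-\gamma)D$ at the true parameter. We choose the parameter at which the empirical division is most nearly exact. For $a>0$, let $\|f\|_{(a)}=\sup_{z\in\mathbb C}|f(z)|\exp(-ae^{|z|})$. Let $(\tilde\xi,\tilde k)$ come within $n^{-1/2}$ of the infimum of
\begin{equation}
\bigl\|\hat L_\ast(\cdot-\gamma)\hat D-k\hat L_t\bigr\|_{(2)}+n^{-1/2}\|k\|_{(1)}\label{eq:crit}
\end{equation}
over $\xi\in\Xi$ and polynomials $k$. For fixed $\xi$ the criterion is convex in $k$.

\paragraph{One-step estimator.} Let $\Res_rf$ be the average of $zf(z)$ over the circle $|z|=r$, which is the sum of the residues of $f$ inside it. With $\be(z)=(1,z,\ldots,z^{J-1})^\top$, put
\begin{equation}
\psi(\xi)=\Res_r(\be\,\Phi_\xi),\qquad \bG=\partial\psi(\xi_0)/\partial\xi^\top .\label{eq:psi}
\end{equation}
These quantities are real by conjugate symmetry, and Cauchy's theorem gives the estimating equation $\psi(\xi_0)=0$. Call $(r,J)$ \emph{admissible} if $L_\pi$ has no zero on the circle, it has at most $J$ zeros inside, counted with multiplicity, and $\bG$ has full column rank. Under R2, the rank condition follows from the other two for all large $r$ (Lemma~\ref{lem:rank}).

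Let $\hat\psi$ be the empirical version of $\psi$ and $\hat\bG$ its Jacobian at $\tilde\xi$. Given a matrix $\hat\bB$ of the same size as $\hat\bG$, for example $\hat\bB=\hat\bG$, define
\begin{equation}
\hat\xi=\tilde\xi-(\hat\bB^\top\hat\bG)^{-1}\hat\bB^\top\hat\psi(\tilde\xi).\label{eq:onestep}
\end{equation}
The first coordinate of $\hat\xi$ is the prevalence estimator $\hat\pi$.

\subsection{Asymptotic properties and variance estimation}

The three samples enter $\hat\psi(\xi_0)$ through the real vector functions
\begin{align*}
\bh_1(w)&=\Res_r\bigl[\be(z)\{L_\ast(z-\gamma_0)-\pi K(z)\}e^{zw}/L_\pi(z)\bigr],\\
\bh_0(w)&=-\Res_r\bigl[\be(z)\{L_\ast(z-\gamma_0)+(1-\pi)K(z)\}e^{zw}/L_\pi(z)\bigr],\\
\bh_\ast(w)&=\Res_r\bigl[\be(z)D(z)e^{(z-\gamma_0)w}/L_\pi(z)\bigr].
\end{align*}
Writing $\E_y$ and $\Var_y$ for moments given $Y=y$, let
\begin{equation}
\Omega=\frac{\Var_1\{\bh_1(W)\}}{\lambda}+\frac{\Var_0\{\bh_0(W)\}}{1-\lambda}+\tau\Var\{\bh_\ast(W^\ast)\}.\label{eq:Omega}
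\end{equation}
The plug-in estimator $\hat\Omega$ uses sample covariances, empirical transforms, $\tilde\xi$ for $\xi_0$, $\hat\Phi_{\tilde\xi}$ for $K$, and $n/N$ for $\tau$.

\begin{theorem}\label{thm:asym}
In either model, assume E1 to E3.
\begin{enumerate}
\item[(i)] Under R1, $\tilde\xi$ is consistent. Under R1 and R2, $\tilde\xi-\xi_0=O_p(n^{-1/2})$. This rate is uniform over any weakly closed family of distributions of $(U,V)$ that satisfy R1 and R2 and obey E2 with a common $\epsilon$ and a common bound.
\item[(ii)] Assume R1 and R2, let $(r,J)$ be admissible, and let $\hat\bB\to\bB$ in probability with $\bB^\top\bG$ invertible. If $\bc^\top$ is the first row of $(\bB^\top\bG)^{-1}\bB^\top$, then
\[
\sqrt n(\hat\pi-\pi)\to N(0,\bc^\top\Omega\bc).
\]
The variance is positive, and its plug-in estimator is consistent.
\end{enumerate}
\end{theorem}

Wald intervals are therefore asymptotically valid under the conditions of Theorem~\ref{thm:normal}(i) or Theorem~\ref{thm:tilt}(ii). Under the same conditions, the rate in part (i) is uniform over all study errors with a given tail bound and all external errors with $|V|\le\delta/2$. The slow rates familiar from deconvolution do not arise, because the estimating equation uses the transforms only on a fixed circle.

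\subsection{How much does the unknown error cost?}

Suppose for comparison that $X$ were measured exactly and that the population mean of a function $h(X)$ were known exactly. By Proposition 3 of Islam and Latif (2026), calibration on $h$ has asymptotic variance
\[
\sigma^2(h)=\frac{\pi^2\Var_1\{h(X)\}/\lambda+(1-\pi)^2\Var_0\{h(X)\}/(1-\lambda)}{\{\E_1h(X)-\E_0h(X)\}^2}.
\]
Calibration on several functions is asymptotically equivalent to calibration on a linear combination of them. Hence $\sigma^2_{\min}=\inf\{\sigma^2(h):h\in L^2(P_\pi)\}$ is the best that moment calibration on $X$ can achieve with perfect external information.

\begin{theorem}\label{thm:eff}
In Model 1, assume E1 to E4, R1 and R2, with $U=0$ and $\tau=0$. Suppose that $v$ and $\ell_\pi$ have no common zero. Suppose also that $X\in[a,b]$, and that $P(X\le a+s)$ and $P(X\ge b-s)$ are at least $cs$ for some $c>0$ and all small $s>0$. Take $\hat\bB=(\hat\Omega+n^{-1/4}I)^{-1}\hat\bG$, omitting the last term of (\ref{eq:Omega}) from $\hat\Omega$. Then the asymptotic variance of $\hat\pi$ decreases to $\sigma^2_{\min}$ as $r\to\infty$ through admissible pairs $(r,J)$.
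\end{theorem}

For such a covariate, R1, R2 and the condition on $v$ are automatic if $V$ is infinitely divisible. In the limit, a census that reports $X$ with an unknown shift and unknown normal noise is then as useful as one that reports it exactly.

\subsection{Stages 2 and 3: estimation of the effects}

Let $\hat\eta(t)$ estimate the log effects after cases and controls receive the design weights $t/\lambda$ and $(1-t)/(1-\lambda)$, as in Islam and Latif (2026). We require two standard properties. First, $\hat\eta(\pi)-\eta$ equals the case average of $\phi_1$ plus the control average of $\phi_0$, up to $o_p(n^{-1/2})$, where $\phi_y$ has mean zero and finite variance given $Y=y$. Second, the derivative $\hat\eta'(t)$ converges in probability to a vector $\dot\eta$, uniformly over shrinking neighbourhoods of $\pi$. Both hold, for example, for saturated models when $(\mathbf C,A,M)$ takes finitely many values with positive probabilities among cases and controls, since $\hat\eta$ is then a smooth function of $t$ and the cell frequencies.

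\begin{corollary}\label{cor:effects}
Under these conditions and those of Theorem~\ref{thm:asym}(ii), $\sqrt n\{\hat\eta(\hat\pi)-\eta\}$ is asymptotically normal with mean zero and covariance
\[
\frac{\Var_1(\phi_1-\dot\eta\,\bc^\top\bh_1)}{\lambda}+\frac{\Var_0(\phi_0-\dot\eta\,\bc^\top\bh_0)}{1-\lambda}+\tau\,\dot\eta\dot\eta^\top\Var(\bc^\top\bh_\ast).
\]
\end{corollary}

\section{A Worked Example}\label{sec:ex}

Let $X$ be uniform on $[0,1]$ in the population, with $\rho(x)=2\pi x$ and prevalence $\pi<1/2$, so that the case density is $2x$. Take Model 1 with $U=0$, $\tau=0$ and an infinitely divisible external error. The case and control means differ by $1/\{6(1-\pi)\}$. If $V$ has mean equal to a tenth of the standard deviation of $X$, calibration on the mean has asymptotic bias $0.173(1-\pi)$.

Write $\varpi=3.14159\ldots$ for the circle constant. The zeros of $\ell_\pi(z)=(e^z-1)/z$ are $z=2\varpi\mathrm{i}k$ for integers $k\neq0$. At these points $\ell_1(z)=2/z\neq0$, so E4 holds. The corresponding calibration functions are $\sin(2\varpi kx)$ and $\cos(2\varpi kx)$, which have mean zero before and after any independent error is added.

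As $\pi\to0$, $\sigma^2(h)$ approaches $\Var\{h(X)\}/[(1-\lambda)\{\int_0^1(2x-1)h(x)\,dx\}^2]$, which is minimized by $h(x)=x$. Expanding $2x-1$ in a sine series shows that the limiting efficiency of $\hat\pi$, when the circle encloses the first $m$ conjugate pairs of zeros, is
\[
\frac{6}{\varpi^2}\sum_{k=1}^m\frac1{k^2}
\]
relative to calibration on the exact mean. This equals $0.61$ for one pair, $0.76$ for two and $0.89$ for five. A single pair removes the bias and increases the standard error by about $28\%$.

\section{Discussion}\label{sec:disc}

Calibration of a case-control study does not require any external moment to be correct. Under independent additive error, the zeros of the moment generating function carry over from one source to the other, and under the conditions above they support root-$n$ inference for the prevalence and the mediation effects. For bounded $X$ there is essentially no other choice. By the theorem of Schwartz (1947) on mean-periodic functions, every continuous $h$ with $\E h(X+s)=0$ for all real $s$ is a locally uniform limit of combinations of the functions $x^je^{zx}$ attached to these zeros.

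The results can also be applied within one level $s$ of a stratifying variable $S$ recorded by both sources. This gives $P(Y=1\mid S=s)$, whose odds equal those of $\pi$ times $P(S=s\mid Y=1)/P(S=s\mid Y=0)$. The external population may then have an arbitrary composition in $S$, and the errors may depend on $S$.

There are several limitations. The errors must be additive and independent of the covariate, and the study error must not depend on the outcome. Differential recall, misclassification and an unknown change of scale are not covered. Selection of the external population on the outcome itself cannot be corrected, since it replaces $P_\pi$ by another mixture $P_t$. The variance can be large when the covariate is nearly normal or the errors are large, and Theorem~\ref{thm:eff} does not say how large $r$ may be in a given sample. We do not show that $\hat\pi$ is efficient when $\tau>0$ or $U\neq0$. Finally, the results are asymptotic, and we have not studied finite-sample performance.

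\section*{Supplementary Materials}

\subsection*{S1. Preliminaries}

Throughout, $c$ and $C$ denote positive constants. By E2 and Young's inequality, there is a $\kappa<\infty$ such that
\begin{equation}
\E e^{s|Z|}\le C\exp(Cs^\kappa),\qquad s\ge0,\label{eq:growth}
\end{equation}
for $Z=X,U,V$. The same bound follows for $X^\ast$ and $W^\ast$, and for $X$ and $W$ given $Y$. All transforms are therefore entire of finite order and have finite norms $\|\cdot\|_{(a)}$. By Bayes' rule,
\begin{equation}
\frac{dP_t}{dP_\pi}=1+(t-\pi)g_0,\qquad g_0=\frac{\rho-\pi}{\pi(1-\pi)},\qquad d(z)=\E\{g_0(X)e^{zX}\}.\label{eq:lr}
\end{equation}
For $t\in(0,1)$, this likelihood ratio is bounded above and away from zero.

We use four classical results; see Boas (1954), Lukacs (1970), and Rosenblum and Rovnyak (1994, Chapter 6).
\begin{enumerate}
\item[F1.] (Picard.) A nonconstant meromorphic function on $\mathbb C$ omits at most two values.
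\item[F2.] (Hadamard; Marcinkiewicz.) A zero-free entire function of finite order is the exponential of a polynomial. If it is a moment generating function, the distribution is normal or degenerate.
\item[F3.] An entire moment generating function of an infinitely divisible distribution has no zeros.
\item[F4.] (Krein; Phragm\'en--Lindel\"of.) Let $R\not\equiv0$ be entire and be a ratio of bounded analytic functions in each of the half-planes $\mathrm{Re}\,z>0$ and $\mathrm{Re}\,z<0$. Then $R$ has exponential type $\max_\pm\limsup_{x\to\infty}x^{-1}\log|R(\pm x)|$. An entire function of exponential type zero that is bounded on a line is constant.
\end{enumerate}

\begin{slemma}\label{lem:rank}
Under E1, E2 and R2, there is an $r_0$ with the following property. If $r>r_0$ and $L_\pi$ has no zero on $|z|=r$ and at most $J$ zeros inside, then $\bG$ has full column rank, and $|\psi(\xi)|\ge c|\xi-\xi_0|$ in a neighbourhood of $\xi_0$.
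\end{slemma}

\begin{proof}
At $\xi_0$, $\partial_t\Phi_\xi=-KD/L_\pi$ and $\partial_\gamma\Phi_\xi=-L_\ast'(\cdot-\gamma_0)D/L_\pi$. Every directional derivative $f$ is thus an entire function divided by $L_\pi$. The directions for which $f$ has no pole in $|z|<r$ form a linear subspace. These subspaces decrease with $r$ and have trivial intersection by R2, so they are trivial for $r>r_0$.

For such $r$ and a nonzero direction, the sum of the principal parts of $f$ in the disc is a nonzero rational function $p_1/p_2$ with $\deg p_1<\deg p_2\le J$. The number $\Res_r(z^jf)$ is the coefficient of $z^{-j-1}$ in its expansion at infinity. The leading term has exponent between $-J$ and $-1$, so $\Res_r(\be f)\neq0$. Hence $\bG$ has full column rank. The inequality follows because $\psi$ is smooth near $\xi_0$ and $\psi(\xi_0)=0$.
\end{proof}

\begin{slemma}\label{lem:rigid}
Let $Z$ be a bounded random variable and $g(Z)$ integrable. Suppose that $R(z)=\E\{g(Z)e^{zZ}\}/\E e^{zZ}$ is entire and that $R(x)=o(|x|)$ as real $x\to\pm\infty$. Then $g(Z)$ is almost surely constant. The growth condition holds automatically if $g$ is bounded.
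\end{slemma}

\begin{proof}
Let $Z\in[a,b]$. Multiplying numerator and denominator by $e^{-bz}$ makes both bounded in the right half-plane, and $e^{-az}$ does the same in the left. By F4 and the growth condition, $R$ has exponential type zero. So does $\{R(z)-R(0)\}/z$, which tends to zero along the real line and therefore vanishes by F4. Thus $\E[\{g(Z)-R(0)\}e^{zZ}]=0$ for all $z$, and uniqueness of Fourier transforms gives $g(Z)=R(0)$ almost surely. If $g$ is bounded, then $|R(x)|\le\sup|g|$ for real $x$.
\end{proof}

\subsection*{S2. Proofs of the identification results}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By independence, $L_y=\ell_yu$ and $L_\ast(z)=v(z)\ell_\pi(z+\gamma_0)/\ell_\pi(\gamma_0)$. Since $u\not\equiv0$, we have $D/L_t=d/\ell_t$ as meromorphic functions. This gives (\ref{eq:latent}) and the formula for $K$. For the last assertion, apply that formula to the competing population, which has the same observable transforms.
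\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Since $\ell_\pi=\ell_t+(\pi-t)d$, equation (\ref{eq:latent}) gives
\[
\Phi_t=vd+(\pi-t)\frac{vd^2}{\ell_t},\qquad \partial_t\Phi_t\big|_{t=\pi}=-\frac{vd^2}{\ell_\pi}.
\]
For $t\neq\pi$, $\Phi_t$ is therefore entire exactly when $t$ is masked, and R2 fails exactly when $\pi$ is masked. With Lemma~\ref{lem:key}, this proves the first assertions of (i) and (ii).

By E3, $d\not\equiv0$. The meromorphic function $F=-\ell_0/d$ has a pole at zero, because $\ell_0(0)=1$ and $d(0)=0$, so it is not constant. Moreover, $vd^2/\ell_t=vd/(t-F)$, which has a pole at any $z$ with $F(z)=t$ and $v(z)d(z)\neq0$. A masked value is thus either omitted by $F$ or taken by $F$ at a zero of $vd$. There are at most two values of the first kind by F1, and at most countably many of the second. The definition of masking involves only $\ell_0$, $\ell_1$ and $v$.

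Finally, if $\pi$ is not masked, Lemma~\ref{lem:rank} gives $\psi(t)\neq0$ for all $t\neq\pi$ near $\pi$. For such $t$, $\Phi_t$ has a pole.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The mixtures $P_t$ are distinct and nondegenerate by E3, and their likelihood ratios are bounded above and away from zero. Two distinct normal distributions do not have this property, so at most one mixture is normal.

If $P_t$ is not normal, $\ell_t$ has a zero by F2. By E4, $d$ does not vanish at any zero of $\ell_t$. Hence $t$ is not masked as soon as $v$ is nonzero at one zero of $\ell_t$.

\emph{Part (i)(a).} By Hurwitz's theorem and compactness of $\Pi$, there is an $r$ such that every $\ell_t$ with $t\in\Pi$ has a zero in $|z|<r$. Put $\delta=2/r$. If $|V_2-x_0|\le1/r$ for a constant $x_0$, then for $|z|\le r$ the variable $e^{z(V_2-x_0)}$ has argument in $[-1,1]$ and hence positive real part. The transform of $V_2$ therefore has no zero in $|z|\le r$. By F3, adding an independent infinitely divisible variable creates none. No value in $\Pi$ is masked, and Theorem~\ref{thm:count} applies.

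\emph{Part (i)(b).} All zeros of all $\ell_t$ lie in the set where $\mathrm{Im}(\ell_0\bar d)=0$. This real-analytic function is not identically zero, since the nonconstant function $F$ is an open map. The set therefore has planar measure zero. The function $v_0$ has at most countably many zeros $\zeta$, none of them real, and the zeros of $v$ are $(\zeta-\theta)/s$. For each $\zeta$, the map $(s,\theta)\mapsto(\zeta-\theta)/s$ is a diffeomorphism onto an open half-plane. Hence, for almost every $(s,\theta)$, $v$ shares no zero with any $\ell_t$, and no value in $\Pi$ is masked.

\emph{Part (ii).} No $P_t$ with $t\neq\pi$ is normal, so R1 holds for infinitely divisible $V$ by the argument above.

For the lower bound, standardize so that $X$ has the standard normal density $\varphi$. Let $Q$ be the distribution of $W^\ast=X+V$, and define $Tf=\E\{f(V)\mid W^\ast\}$ for bounded $f$ with $\E f(V)=0$. We first show that the range of $T$ is dense among the mean-zero elements of $L^2(Q)$.

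Let $h$ be such an element, orthogonal to the range. The density of $Q$ is at least $c\varphi(|w|+C)$. By the Cauchy--Schwarz inequality, $H(z)=\int h(w)\varphi(w-z)\,dw$ then converges locally uniformly and is entire. Orthogonality means $\E\{f(V)H(V)\}=0$ for all such $f$, and $\E H(V)=\E h(W^\ast)=0$. Hence $H(V)=0$ almost surely. Since $V$ has a density, $H\equiv0$, and so $h=0$.

Given $\varepsilon>0$, we can therefore choose $f$ such that $\E\{g_0(X)\mid W^\ast\}+Tf$ has norm at most $\varepsilon$ in $L^2(Q)$. Put $\delta_n=2a/\sqrt n$. Change the prevalence to $\pi+\delta_n$ and multiply the density of $V$ by $1+\delta_nf$; for large $n$ this alternative belongs to the stated class. The distribution of the study data is unchanged. By (\ref{eq:lr}), the new external distribution $Q_n$ satisfies
\[
dQ_n/dQ=\E[\{1+\delta_ng_0(X)\}\{1+\delta_nf(V)\}\mid W^\ast].
\]
Thus $\chi^2(Q_n,Q)\le\delta_n^2(\varepsilon+C\delta_n)^2$, with $C$ depending on $f$. Since $N\delta_n^2\to4a^2/\tau$, the total variation distance $\Delta_n$ between the two experiments satisfies $\limsup\Delta_n^2\le\exp(4a^2\varepsilon^2/\tau)-1$. The events $\{\sqrt n|\hat\pi-t|<a\}$ for the two prevalences are disjoint, so one of the two error probabilities is at least $(1-\Delta_n)/2$. Let $\varepsilon\to0$.
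\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Write $\Phi_\xi(z)=v(z-\gamma)\Phi^\circ_\xi(z)$, where $\Phi^\circ_\xi$ is the function obtained when $U=V=0$.

\emph{Part (i).} Suppose that $\Phi^\circ_\xi$ is entire for some $\xi\in(0,1)\times\mathbb R$, and put $\theta=\gamma_0-\gamma$. By E4, $\ell_\pi(z+\theta)/\ell_t(z)$ is entire. Lemma~\ref{lem:rigid}, applied under $P_t$ with the bounded function $g(x)=e^{\theta x}\,dP_\pi/dP_t(x)$, shows that
\[
1+(t-\pi)g_0(X)=Ce^{\theta X}\quad\text{almost surely}.
\]
By E3, $t=\pi$ if and only if $\theta=0$. If $t\neq\pi$, solving for $\rho$ gives $\rho(X)=c_0+c_1e^{\theta X}$ with
\[
c_0=\pi-\frac{\pi(1-\pi)}{t-\pi}.
\]
This formula maps $(0,1)\setminus\{\pi\}$ one-to-one onto $\mathbb R\setminus[0,1]$. Hence, for a non-exceptional risk function, $\Phi^\circ_\xi$ has a pole for every $\xi\neq\xi_0$. By F3 so does $\Phi_\xi$, and Lemma~\ref{lem:key} gives identification.

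Conversely, let the risk function be exceptional, and let $t$ correspond to $c_0$. By (\ref{eq:lr}), $dP_t/dP_\pi=(\rho-c_0)/(\pi-c_0)$, which is proportional to $e^{\theta x}$. Tilting $P_t$ by $\gamma_0-\theta$ then reproduces the distribution of $X^\ast$, so $t$ is compatible.

\emph{Part (ii).} We have just shown R1 for $\Phi^\circ$. Its derivative at $\xi_0$ in the direction $(\alpha,\beta)$ is $-d(\alpha d+\beta\ell_\pi')/\{\ell_\pi(\gamma_0)\ell_\pi\}$. If this is entire, then by E4 so is $(\alpha d+\beta\ell_\pi')/\ell_\pi$. Lemma~\ref{lem:rigid} then shows that $\alpha g_0(X)+\beta X$ is constant. Since the risk is not linear, $\alpha=\beta=0$. Thus R2 also holds for $\Phi^\circ$.

Next, the poles required by R1 and R2 can all be found in one disc. For R2, and for $\xi\neq\xi_0$ in an open neighbourhood of $\xi_0$, this follows from Lemma~\ref{lem:rank}. For any other $\xi\in\Xi$, choose a circle $|z|=r'$ that encloses a pole of $\Phi^\circ_\xi$ and avoids the zeros of $\ell_t$. As in Lemma~\ref{lem:rank}, some $\Res_{r'}(z^j\Phi^\circ_\xi)$ is nonzero, and it remains nonzero for nearby $\xi$. Compactness gives a common radius $r$.

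As in the proof of Theorem~\ref{thm:normal}(i)(a), choose $\delta$ so that $v$ has no zero in $|z|\le r+\max_\Gamma|\gamma|$. Multiplication by $v(z-\gamma)$ then preserves the poles in $|z|<r$, which gives R1. Each directional derivative of $\Phi_\xi$ at $\xi_0$ is $v(z-\gamma_0)$ times that of $\Phi^\circ_\xi$, plus an entire function. This gives R2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Let $V$ have distribution $P_{t_1}\ast\cdots\ast P_{t_k}$. In the external distribution $P_\pi\ast P_{t_1}\ast\cdots\ast P_{t_k}$, any one factor can serve as the covariate and the others as the error.

(ii) Let $X\in\{0,1\}$ with $P_t(X=1)=p_t=1/6+t/12$, and let $V$ have density $f(x)\propto2^{-|x|}$. Assumptions E3 and E4 hold. For $t\in(0,1)$, define coefficients $b_k$ by
\[
\frac{1-p_\pi+p_\pi s}{1-p_t+p_ts}=1+\frac{(p_\pi-p_t)(s-1)}{1-p_t+p_ts}=1+\sum_{k\ge0}b_ks^k .
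\]
Then $\sum b_k=0$ and $\sum|b_k|2^k\le3|p_\pi-p_t|/(1-3p_t)\le1$. Since $f(x-k)\le2^kf(x)$, the function $f_t=f+\sum_kb_kf(\cdot-k)$ is a probability density with $f_t\le2f$. By construction, $P_t\ast f_t=P_\pi\ast f$. Multiplying $X$ and $V$ by a small constant gives all these errors a finite exponential moment of order $\sigma$.
\end{proof}

\subsection*{S3. Proofs of the asymptotic results}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
\emph{Step 1: empirical transforms.} Let $\hat L$ be one of the three empirical transforms, based on $m$ copies of a variable $Z$. By Cauchy's formula, $\sup_{|z|\le j}|\hat L-L|$ is at most $j+1$ times the average of $|\hat L-L|$ over $|z|=j+1$. Hence, by (\ref{eq:growth}), for every $a>0$,
\[
\E\|\hat L-L\|_{(a)}\le m^{-1/2}\sum_{j\ge1}(j+1)\exp(-ae^{j-1})\{\E e^{2(j+1)|Z|}\}^{1/2}\le C_am^{-1/2}.
\]
Also $\|f(\cdot-\gamma)\|_{(1)}\le\|f\|_{(a)}$ for $a\le e^{-|\gamma|}$. Since $n/N$ is bounded,
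\[
\varepsilon_n=\|\hat L_1-L_1\|_{(1)}+\|\hat L_0-L_0\|_{(1)}+\sup_{\xi\in\Xi}\|(\hat L_\ast-L_\ast)(\cdot-\gamma)\|_{(1)}=O_p(n^{-1/2}).
\]

\emph{Step 2: the fitted division.} Put $S(\xi,k)=\|L_\ast(\cdot-\gamma)D-kL_t\|_{(2)}$. Since $\|fg\|_{(2)}\le\|f\|_{(1)}\|g\|_{(1)}$, the first term of (\ref{eq:crit}) differs from $S(\xi,k)$ by at most $C\varepsilon_n(1+\varepsilon_n+\|k\|_{(1)})$. By Lemma~\ref{lem:key}, $S(\xi_0,K)=0$. The Taylor polynomials of $K$ converge locally uniformly and are bounded at $z$ by $2\max_{|\zeta|=2|z|}|K(\zeta)|$. As $K$ has finite order, they converge in $\|\cdot\|_{(1)}$. The infimum of (\ref{eq:crit}) is therefore $O_p(n^{-1/2})$. The penalty term gives $\|\tilde k\|_{(1)}=O_p(1)$, and it follows that $S(\tilde\xi,\tilde k)=O_p(n^{-1/2})$.

\emph{Step 3: consistency.} Fix $b,\varepsilon>0$. We claim that $S$ is bounded away from zero on the set where $|\xi-\xi_0|\ge\varepsilon$ and $\|k\|_{(1)}\le b$. Otherwise, by compactness of $\Xi$ and Montel's theorem, some sequence with $S\to0$ has $\xi_j\to\xi\neq\xi_0$ and $k_j\to k$ locally uniformly, with $k$ entire. In the limit $L_\ast(\cdot-\gamma)D=kL_t$, so $\Phi_\xi$ is entire, contrary to R1. Together with Step 2, this proves consistency.

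\emph{Step 4: rate.} Under R2, fix an admissible pair $(r,J)$. For $\xi$ near $\xi_0$, $|L_t|$ is bounded away from zero on $|z|=r$. Since $\Res_r(\be k)=0$ for every polynomial $k$,
\[
c|\xi-\xi_0|\le|\psi(\xi)|=\bigl|\Res_r[\be\{L_\ast(\cdot-\gamma)D-kL_t\}/L_t]\bigr|\le CS(\xi,k).
\]
With Steps 2 and 3, this gives $\tilde\xi-\xi_0=O_p(n^{-1/2})$.

\emph{Step 5: uniformity.} The family of error distributions is weakly compact, so it suffices to prove the rate along a weakly convergent sequence in it. The common tail bound makes Steps 1 and 2 uniform, and it implies convergence of the transforms in every norm $\|\cdot\|_{(a)}$. The functions $S$ then converge uniformly on $\|k\|_{(1)}\le b$, so the bound in Step 3 persists. Each $\psi$ vanishes at $\xi_0$, and the Jacobians converge uniformly near $\xi_0$, so the bound in Step 4 persists as well. This proves (i).

\emph{Step 6: limit distribution.} The empirical transforms and their derivatives converge at rate $n^{-1/2}$ on compact sets, and $|L_\pi|$ is bounded away from zero on the circle. Expanding (\ref{eq:Phi}) gives, uniformly on the circle,
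\[
\hat\Phi_{\xi_0}-K=\frac{D\,(\hat L_\ast-L_\ast)(\cdot-\gamma_0)+L_\ast(\cdot-\gamma_0)(\hat D-D)-K(\hat L_\pi-L_\pi)}{L_\pi}+O_p(n^{-1}).
\]
Hence $\hat\psi(\xi_0)$ is the sum of the centred sample averages of $\bh_1$, $\bh_0$ and $\bh_\ast$, up to $O_p(n^{-1})$. These functions have finite variances by (\ref{eq:growth}), so $\sqrt n\hat\psi(\xi_0)\to N(0,\Omega)$. Moreover, $\hat\psi(\tilde\xi)=\hat\psi(\xi_0)+\bG(\tilde\xi-\xi_0)+O_p(n^{-1})$ and $\hat\bG=\bG+O_p(n^{-1/2})$. Substitution in (\ref{eq:onestep}) yields
\begin{equation}
\hat\pi-\pi=-\bc^\top\hat\psi(\xi_0)+o_p(n^{-1/2}).\label{eq:lin}
\end{equation}

\emph{Step 7: the variance.} Each sample covariance in $\hat\Omega$ is a double contour integral of a smooth function of $\tilde\xi$ and of empirical transforms evaluated on a compact set. It is therefore consistent at rate $n^{-1/2}$.

For positivity, note that $\bh_1(w)+\bh_0(w)=-\Res_r(\be Ke^{zw}/L_\pi)$. Thus
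\[
\E_1(\bh_1+\bh_0)-\E_0(\bh_1+\bh_0)=-\Res_r(\be KD/L_\pi)=\bG_1,
\]
the first column of $\bG$. If $\mathbf a^\top\Omega\mathbf a=0$, then $\mathbf a^\top\bh_y(W)$ is almost surely constant given $Y=y$. The case and control distributions of $W$ are equivalent by E3, so $\mathbf a^\top(\bh_1+\bh_0)$ equals the same constant under both, and $\mathbf a^\top\bG_1=0$. Hence $\bG_1$ lies in the range of $\Omega$. Since $\bc^\top\bG_1=1$, it also follows that $\bc^\top\Omega\bc>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\emph{The weights.} Here $\bG=\bG_1$ lies in the range of $\Omega$. Let $\Omega^+$ be the Moore--Penrose inverse, $\bB=\Omega^+\bG$ and $\epsilon_n=n^{-1/4}$. By Steps 6 and 7, $\hat\bG-\hat\Omega\bB=O_p(n^{-1/2})$ and $\bB=\hat\Omega\Omega^+\bB+O_p(n^{-1/2})$. Therefore
\[
\hat\bB-\bB=(\hat\Omega+\epsilon_nI)^{-1}\{-\epsilon_n\hat\Omega\Omega^+\bB+O_p(n^{-1/2})\}=O_p(n^{-1/4}).
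\]
The asymptotic variance is thus $(\bG^\top\Omega^+\bG)^{-1}$, which is the minimum of $\mathbf a^\top\Omega\mathbf a/(\mathbf a^\top\bG)^2$ over $\mathbf a\in\mathbb R^J$.

\emph{The calibration functions.} Because $U=0$, $L_\ast/L_\pi=v$ is entire and contributes no residue. Hence $\mathbf a^\top\bh_1=\pi h$ and $\mathbf a^\top\bh_0=(1-\pi)h$, where
\[
h(x)=-\Res_r\{\mathbf a^\top\be(z)K(z)e^{zx}/\ell_\pi(z)\}.
\]
By Step 7, $\mathbf a^\top\bG=\E_1h-\E_0h$, so the ratio above equals $\sigma^2(h)$.

Let $\mathcal H_r$ be the real span of the real and imaginary parts of $x^je^{\zeta x}$, where $\zeta$ is a zero of $\ell_\pi$ in $|z|<r$ and $j$ is less than its multiplicity. By E4 and the assumption on $v$, $K=vd$ does not vanish at these zeros. By Hermite interpolation, a real polynomial of degree less than $J$ can take any conjugate-symmetric values and derivatives there, up to the multiplicities. Thus $h$ ranges over all of $\mathcal H_r$, and the asymptotic variance is the minimum of $\sigma^2(h)$ over $\mathcal H_r$. It is nonincreasing in $r$.

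\emph{Completeness.} Every element of $\mathcal H_r$ has mean zero under $P_\pi$. Let $g\in L^2(P_\pi)$ be orthogonal to all the spaces $\mathcal H_r$. Then $\E\{g(X)e^{zX}\}$ vanishes at each zero of $\ell_\pi$ to at least the same order, so $R(z)=\E\{g(X)e^{zX}\}/\ell_\pi(z)$ is entire. For large $x>0$,
\[
\ell_\pi(x)\ge e^{bx-1}P(X\ge b-1/x)\ge ce^{bx}/x,\qquad \ell_\pi(2x)\le e^{bx}\ell_\pi(x).
\]
The Cauchy--Schwarz inequality gives $|R(x)|\le C\ell_\pi(2x)^{1/2}/\ell_\pi(x)\le Cx^{1/2}$. The same argument at the endpoint $a$ applies as $x\to-\infty$. By Lemma~\ref{lem:rigid}, $g$ is constant. The union of the spaces $\mathcal H_r$ is therefore dense among the mean-zero elements of $L^2(P_\pi)$.

Finally, $\sigma^2(h)$ is unchanged by adding a constant to $h$. It is continuous in $L^2(P_\pi)$ wherever its denominator is nonzero, because $P_0$ and $P_1$ have bounded densities with respect to $P_\pi$. The minima therefore converge to $\sigma^2_{\min}$.
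\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:effects}]
By the mean value theorem, $\hat\eta(\hat\pi)=\hat\eta(\pi)+\dot\eta(\hat\pi-\pi)+o_p(n^{-1/2})$. Insert (\ref{eq:lin}) and the expansion of $\hat\eta(\pi)$, and apply the central limit theorem to the three independent samples.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. \emph{Scandinavian Journal of Statistics} 41, 227--239.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society, Series B} 78, 231--252.

Doretti, M., Genb\"ack, M. and Stanghellini, E. (2024). Mediation analysis with case-control sampling: identification and estimation in the presence of a binary mediator. \emph{Biometrical Journal} 66.

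Gabriel, E. E., Sachs, M. C. and Sj\"olander, A. (2022). Causal bounds for outcome-dependent sampling in observational studies. \emph{Journal of the American Statistical Association} 117, 939--950.

Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.

Islam, T. and Latif, M. A. H. M. (2026). Three-stage weighting for causal and mediation analysis in case-control studies with unknown outcome prevalence. arXiv:2606.26543.

Jun, S. J. and Lee, S. (2020). Causal inference under outcome-based sampling with monotonicity assumptions. arXiv:2004.08318.

Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. \emph{Journal of the Optical Society of America A} 4, 180--188.

Liu, Y., Koushik, A., Boileau, P., Jiang, C., M\'esidor, M., Waddingham, C., Talbot, D. and Schnitzer, M. E. (2026). Causal inference via propensity scores for case-control studies. arXiv:2608.20080.

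Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd edn. Griffin.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.

Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Rosenblum, M. and Rovnyak, J. (1994). \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser.

Schwartz, L. (1947). Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Annals of Mathematics} 48, 857--929.

Sui, Z., Zhang, H., Xu, J. and Zeng, M. (2026). Retrospective causal attribution under case-control sampling. arXiv:2609.07721.

van der Laan, M. J. (2008). Estimation based on case-control designs with known prevalence probability. \emph{International Journal of Biostatistics} 4, Article 17.

VanderWeele, T. J. and Vansteelandt, S. (2010). Odds ratios for mediation analysis for a dichotomous outcome. \emph{American Journal of Epidemiology} 172, 1339--1348.

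Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43, 2982--2993.

Zhang, K., Sch\"olkopf, B., Muandet, K. and Wang, Z. (2013). Domain adaptation under target and conditional shift. \emph{Proceedings of the 30th International Conference on Machine Learning}, 819--827.

\endgroup

\end{document}
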